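\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\textsc{Bias}}
\newcommand{\capt}{\textsc{Capture}}
\newcommand{\rcc}{\textsc{rcc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Beyond Two Clusters: Nearly Optimal Active Link Classification in Arbitrary Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active link classification on an arbitrary signed graph with $n$ nodes, measuring label regularity by the cost $\Delta_k$ of the best partition into $k$ clusters. Earlier guarantees that improve on passive learning need either $k=2$ or a complete graph. For all fixed $k$ and $\gamma,\delta>0$, we give a polynomial-time learner that uses $Q\ge n^{1+\delta}$ adaptive queries and makes at most $(1+\gamma)\Delta_k+n^{2+\delta}/Q$ mistakes in expectation. For $k\ge3$ the additive term is optimal up to the factor $n^\delta$, and any learner that fixes its queries in advance can be forced to make order of $n^3/Q$ mistakes. Under an arbitrary distribution on the edges, we obtain label complexity $n^{1+\delta}/\sqrt\eps$, again optimal up to $n^\delta$, in place of the passive rate $n/\eps$. The upper bounds extend to every model in which the sign of an edge is a known function of $k$-valued hidden states of its endpoints.
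\end{abstract}

\section{Introduction}
In many networks a link records either affinity or hostility. Users of a website mark each other as friends or foes, editors vote for or against a colleague, and genes activate or inhibit one another. It is often easy to see that a link exists and costly to find its sign. Link classification asks for a prediction of all the signs from a few observed ones. Social balance theory suggests what to expect. In the version of Cartwright and Harary~\cite{CH56}, the network splits into two camps, with positive links inside the camps and negative links between them. Davis~\cite{Dav67} allows more camps. The number of links that violate the best split into at most $k$ camps is the correlation clustering cost $\Delta_k$ \cite{BBC04}.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZa} built a learning theory on this measure. Their online and batch bounds allow any number of clusters. In the active setting, where the learner chooses which signs to observe, they restricted attention to two clusters, so that the sign of an edge can be predicted by multiplying signs along a path. On any graph with $n$ nodes and $m$ edges, their algorithm makes $O\bigl(\Delta_2(m/Q)^{3/2}\sqrt n\bigr)$ mistakes with $Q\ge 3n$ queries; see also~\cite{CGVZb}. With three clusters the product rule is lost, since a path with two negative edges says nothing about its endpoints.

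Work on more clusters has assumed that every pair of nodes can be queried. On the complete graph, Ailon, Begleiter and Ezra~\cite{ABE14} reach cost $(1+\gamma)\Delta_k$ with $n\cdot\mathrm{poly}(k,1/\gamma,\log n)$ queries. When the number of clusters is unrestricted, three times the optimum plus $O(n^3/Q)$ is achievable there~\cite{BCPV19,GKBT20}. Adaptive matrix completion~\cite{KS13} also picks its entries freely. In a network, however, one can only ask about links that exist. For general graphs and $k\ge3$, the best guarantee we know of, even ignoring running time, is the passive one: risk minimization on a random sample makes $O(\Delta_k+nm/Q)$ mistakes. The general minimax bounds for active learning~\cite{HY15} give nothing better, because the star number of three-clusterings can be of order $n^2$.

In this paper we determine, up to a factor $n^\delta$, the worst-case trade-off between queries and mistakes for every fixed $k\ge3$, and we attain it in polynomial time. Our learner makes at most $(1+\gamma)\Delta_k+n^{2+\delta}/Q$ expected mistakes on every signed graph. Thus $n^{1+\delta}$ queries leave about one excess mistake per node, however dense the network is. We show that an additive term $n^2/Q$ is unavoidable, although it is absent for two clusters and for complete graphs. We also show that adaptivity is essential: in the nonadaptive protocol of~\cite{CGVZa}, this term grows to $n^3/Q$. For weighted edges our bounds give a label complexity of about $n/\sqrt\eps$. In the noiseless case, a separate and inefficient algorithm removes the factor $n^\delta$ from this last bound, and extends it to polynomial models of any degree.

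Our learner never identifies the clusters. It uses the fact that the mistakes of a current predictor that a clustering would repair lie in a few combinatorial rectangles. We show how to enclose most of these mistakes in a small set of edges without finding the rectangles. Several ingredients have earlier sources. Our graph decomposition combines the regularization of Erd\H{o}s and Simonovits~\cite{ES70} with the link between small-set expansion and eigenvalues due to Arora, Barak and Steurer~\cite{ABS15}. The enclosing sets are in the spirit of graph containers~\cite{KW82,BS23}, and some of our statistical tests follow proofs of the dense model theorem~\cite{RTTV08}. We boost on level sets as in multicalibration~\cite{HKRR18}, and improve a predictor in phases as in~\cite{ABE14}. The main new step, Lemma~\ref{l:bias}, detects a container in polynomial time without enumerating the hidden states of a sample.

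\section{Preliminaries}
Let $G=(V,E)$ be a simple graph with $n$ nodes and an unknown labeling $Y\in\spin^E$. A \textsl{pairwise model} with $k$ states gives each edge an orientation $e=(u,v)$ and a known function $\psi_e:[k]^2\to\spin$. An assignment $\chi:V\to[k]$ predicts $h_\chi(e)=\psi_e(\chi(u),\chi(v))$. We set
\[
\Delta_\psi(Y)=\min_\chi\bigl|\{e\in E:h_\chi(e)\ne Y_e\}\bigr|~.
\]
The index $\Delta_k(Y)$ is the special case in which $\psi_e(i,j)=+1$ exactly when $i=j$.

The learner knows $G$ and $\psi$. The labeling is arbitrary, but is fixed before the learner draws its random bits. The learner queries at most $Q$ labels, each query depending on the previous answers, and outputs $\widehat Y\in\spin^E$. We let $M$ be the number of edges with $\widehat Y_e\ne Y_e$. A learner is \textsl{nonadaptive} if it chooses all its queries before seeing any answer.

A \textsl{rectangle} of a graph is the set of all its edges with one endpoint in $A$ and the other in $B$, for some node sets $A$ and $B$.

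Unless we say otherwise, $k$ and the accuracy parameters $\gamma,\delta,\alpha,\zeta\in(0,1)$ are constants, asymptotic notation may depend on them, and $n$ is sufficiently large. As usual, we count spectral decompositions as polynomial-time operations.

We use passive learning as a subroutine. The following is a form of the max-norm bound of Srebro and Shraibman~\cite{SS05}.\footnote{All proofs are in the appendices.}

\begin{proposition}\label{p:passive}
Given a nonempty $X\subseteq E$ and the labels of $q$ independent uniform edges of $X$, one can compute in polynomial time randomized predictions on $X$ whose expected number of mistakes is at most
\[
\min_\chi\bigl|\{e\in X:h_\chi(e)\ne Y_e\}\bigr|+O\bigl(|X|\sqrt{n/q}\bigr)~.
\]
\end{proposition}

\section{Mistake lower bounds}
Since $\Delta_k\le\Delta_2$, the active lower bound of~\cite{CGVZa} shows that order of $\Delta_k$ mistakes are unavoidable when at most half of the edges are queried. If $\Delta_2(Y)=0$, a spanning forest reveals every label. The next theorem shows that a third cluster forces mistakes even on perfectly regular labelings. Its constants are absolute.

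\begin{theorem}\label{t:lower}
Let $G$ be the complete bipartite graph with $n/2$ nodes on each side, let $k\ge3$, and let $Q\le n^2/1024$.
\begin{enumerate}
\item[(i)] If $Q\ge k^2$, then for every learner there is a labeling with $\Delta_k(Y)=0$ and $\E M=\Omega(kn^2/Q)$.
\item[(ii)] If $Q\ge n$, then for every nonadaptive learner there is a labeling with $\Delta_3(Y)=0$ and $\E M=\Omega(n^3/Q)$.
\end{enumerate}
\end{theorem}

For three clusters, the labelings in part (i) hide one positive rectangle, too small to be hit by $Q$ queries. One might expect other graphs to hide much more, since their rectangles can consist of many scattered edges. The next section shows that they cannot.

\section{$k$-clustering and active learning}\label{s:active}
Throughout this section we write $a=n^\alpha$. Suppose we hold a predictor $\widehat Y$, and let $S$ be the set of its mistakes. One label query tells whether an edge is in $S$. We look for a set $X$, not much larger than $S$, that contains most of the mistakes the best assignment would repair. Proposition~\ref{p:passive} can then be applied to $X$ at little cost.

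\subsection{Pieces and biases}
We first split the graph into well-behaved parts. Let $H=(V_H,E_H)$ be a graph without isolated nodes. Let $U$ be the uniform distribution on the ordered pairs $(u,v)$ with $uv\in E_H$, and let $\pi$ be its marginal. Define
\[
K(u,v)=\frac{U(u,v)}{\pi(u)\pi(v)}=\sum_j\lambda_j\varphi_j(u)\varphi_j(v)~,
\]
where the $\varphi_j$ form an orthonormal basis of $L^2(\pi)$. A kernel $N$ acts on functions by $(Nw)(u)=\E_{v\sim\pi}N(u,v)w(v)$. Thus $(Kw)(u)$ is the average of $w$ over the neighbors of $u$, and $|\lambda_j|\le1$.

\begin{lemma}\label{l:pieces}
There are a constant $C=C(\alpha)$ and an integer $L=O(\log\log n)$ with the following property. The edges of any graph with at most $n$ nodes can be partitioned in polynomial time into subgraphs $H$, called {\em pieces}, such that $\sum_H|V_H|=O(na\log n)$ and, in each piece,
\begin{enumerate}
\item[(i)] all degrees are positive and within a factor $C$ of each other;
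\item[(ii)] $\sum_j\lambda_j^{2L}\varphi_j(u)^2\le(\log n)^C$ for every node $u$.
\end{enumerate}
\end{lemma}

Suppose that, inside a piece, a rectangle of size $O(|S|)$ holds a constant fraction of $S$. Our subroutine \bias\ then finds a function on the edges that correlates with $S$. The number of examples from $S$ it needs is about $|V_H|$ \emph{divided by the average degree}. This is the source of the gain over passive learning.

\begin{lemma}\label{l:bias}
There are $\beta=n^{-o(1)}$, depending only on $n,\alpha,\zeta$, and a polynomial-time procedure \bias\ with the following properties. It receives a piece $H$ and $z_H=O\bigl(a^3|V_H|^2/|E_H|\bigr)$ independent uniform elements of a nonempty set $S\subseteq E_H$. It makes $O(a^3|V_H|)$ membership queries to $S$, and returns $b\in[-1,1]^{E_H}$ with $\sum_eb_e=0$. The average $\bar b$ of $b$ over $S$ always satisfies $\E\bar b\ge-n^{-10}$. Moreover, $\E\bar b\ge\beta$ if
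\begin{equation}\label{e:hyp}
|S|\le a^{-3}|E_H|\quad\text{and}\quad|S\cap R|\ge\zeta\bigl(|S|+|R|\bigr)\ \text{ for some rectangle $R$ of $H$.}
\end{equation}
\end{lemma}

The idea is as follows. Let $R$ be given by node sets $A$ and $B$. Let $f(v)$ measure how many sampled endpoints in $A$ are adjacent to $v$, and let $g(u)$ be the fraction of neighbors of $u$ at which $f$ is small. If the sampled endpoints are often joined by further edges of $S$, querying their edges exposes a bias. Otherwise, after trimming $A$ and $B$, a constant fraction of the pairs $(u,v)$ in $S$ have both $g(u)$ and $f(v)$ small. By the definition of $g$, few edges of $H$ have this property. The learner cannot test the property, because it does not know $A$. On a piece, however, either $f$ and $g$ are close to the span of $n^{o(1)}$ eigenfunctions, or a semidefinite program exposes a bias. In the former case, some product of a constant number of these eigenfunctions is biased, and we can try all such products.

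\subsection{Capturing rectangles}
The procedure \capt, in Figure~\ref{f:capture}, amplifies these weak biases. Each edge carries a counter that performs a random walk. The biases push the counters of $S$ upwards, which gathers $S$ into smaller and denser groups. A piece in which $S$ is dense is added to the output.

\begin{figure}[ht]
\hrule\vspace{.05in}
\capt$(\rho)$\qquad Input: a graph, and membership queries to an edge set $S$.
\begin{tabbing}
{\tt 1.} \=Set $X\leftarrow\emptyset$, and $\ell_e\leftarrow0$ for every edge $e$\\
{\tt 2.} \>\textbf{Repeat} $T=\lceil25\ln n/(\beta\zeta)^2\rceil$ times\\
{\tt 3.} \>\quad Group the edges by the value of $\ell_e$, and split each group into pieces\\
{\tt 4.} \>\quad\textbf{For each} piece $H$\\
{\tt 5.} \>\qquad Query $\rho|V_H|$ independent uniform edges of $H$; a draw in $S$ is a \emph{hit}\\
{\tt 6.} \>\qquad If the fraction of hits is at least $a^{-3}/2$, add $E_H$ to $X$\\
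{\tt 7.} \>\qquad If there are at least $z_H$ hits, get $b$ from \bias\ on the first $z_H$; else $b\leftarrow0$\\
{\tt 8.} \>\qquad For each $e\in E_H$, add to $\ell_e$ a random sign with mean $b_e$\\
{\tt 9.} \>\textbf{Return} $X$
\end{tabbing}
\vspace{-.1in}\hrule
\caption{\label{f:capture}The procedure \capt.}
\end{figure}

\begin{lemma}\label{l:capture}
Let $\rho$ be an integer with $a^4\le\rho\le n^2$. On any graph with at most $n$ nodes, \capt$(\rho)$ runs in polynomial time and makes at most $na^3\rho$ queries. Its output satisfies $\E|X|\le a^4|S|$ and, for every fixed rectangle $R$,
\[
\E\bigl|(S\cap R)\setminus X\bigr|\le2\zeta\bigl(|S|+|R|\bigr)+\frac{2na^6}{\rho}~.
\]
\end{lemma}

\subsection{The classifier}
Our main algorithm is \rcc\ (Rectangle Capturing Classifier), shown in Figure~\ref{f:rcc}. Before running it, we split every node into a tail copy, which keeps the outgoing edges, and a head copy, which keeps the incoming ones. In the figure, $V$ and $n$ refer to this split graph.

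\begin{figure}[ht]
\hrule\vspace{.05in}
\rcc$(Q)$
\begin{tabbing}
{\tt 1.} \=Set $\rho\leftarrow\lfloor Q/(na^4)\rfloor$, and let $\widehat Y$ be arbitrary\\
{\tt 2.} \>\textbf{Repeat} $\lceil2\ln n\rceil$ times, with $S=\{e:\widehat Y_e\ne Y_e\}$\\
{\tt 3.} \>\quad\textbf{For each} $i,j\in[k]$\\
{\tt 4.} \>\qquad $E_{ij}\leftarrow\{e\in E:\psi_e(i,j)\ne\widehat Y_e\}$\\
{\tt 5.} \>\qquad $X_{ij}\leftarrow$ output of \capt$(\rho)$ on the graph $(V,E_{ij})$ and the set $S\cap E_{ij}$\\
{\tt 6.} \>\quad On $X=\bigcup_{i,j}X_{ij}$, recompute $\widehat Y$ by Proposition~\ref{p:passive} with $q=\lceil na^{10}\rceil$\\
{\tt 7.} \>\textbf{Return} $\widehat Y$
\end{tabbing}
\vspace{-.1in}\hrule
\caption{\label{f:rcc}The Rectangle Capturing Classifier.}
\end{figure}

\begin{theorem}\label{t:main}
Fix $k\ge2$ and $\gamma,\delta\in(0,1)$. There are constants $\alpha,\zeta,n_0$ such that the following holds for every graph with $n\ge n_0$ nodes, every pairwise model with $k$ states, every labeling $Y$, and every budget $n^{1+\delta}\le Q\le n^2$. The algorithm \rcc\ runs in polynomial time, makes at most $Q$ queries, and satisfies
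\[
\E M\le(1+\gamma)\,\Delta_\psi(Y)+\frac{n^{2+\delta}}{Q}~.
\]
In particular, the bound holds with $\Delta_k(Y)$ in place of $\Delta_\psi(Y)$.
\end{theorem}

By Theorem~\ref{t:lower}, for each $k\ge3$ the additive term is within a factor $O(n^\delta)$ of what any learner can guarantee. It is smaller by a factor $\Omega(n^{1-\delta})$ than what any nonadaptive learner can guarantee.

\begin{remark}
Pairwise models include status hierarchies with $k$ levels. They also include block models with an unknown $k\times k$ sign pattern: let the state of a node be its block together with the corresponding row of the pattern. A sign matrix of rank $r$ has at most $2^r$ distinct rows and $2^r$ distinct columns. Hence Theorem~\ref{t:main} also covers the completion of corrupted sign matrices of bounded rank, on an arbitrary set of admissible entries and with no incoherence assumption.
\end{remark}

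\begin{remark}
The output of \rcc\ is a labeling and need not come from a clustering. This is why the factor $1+\gamma$ is compatible with the NP-hardness of deciding whether $\Delta_3(Y)=0$, which for all-negative labels is three-colorability.
\end{remark}

\subsection{Weighted edges}
Now let $\mu$ be a known distribution on $E$, and let $\mathrm{err}(\widehat Y)=\mu\{e:\widehat Y_e\ne Y_e\}$.

\begin{theorem}\label{t:weighted}
Fix $k,\gamma,\delta$, and let $n$ be large enough. For every graph, pairwise model, distribution $\mu$ and $\eps\in(0,1)$, a polynomial-time learner with $n^{1+\delta}/\sqrt\eps$ queries achieves
\[
\E\,\mathrm{err}(\widehat Y)\le(1+\gamma)\min_\chi\mathrm{err}(h_\chi)+\eps~.
\]
Conversely, for $2/n^2\le\eps\le1/50$ there is a graph on which, with $\mu$ uniform, $\Omega(n/\sqrt\eps)$ queries are needed to guarantee $\E\,\mathrm{err}(\widehat Y)\le\eps$ on all labelings with $\Delta_3(Y)=0$.
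\end{theorem}

The square root reflects the fact that pairwise models are quadratic. Our last result makes this precise in the noiseless case, with no claim about running time.

\begin{theorem}\label{t:poly}
Let $E$ be a finite set with a known distribution $\mu$. For each $e\in E$, let $p_e$ be a known polynomial of degree at most $r$ in $N$ variables over a common field, where $r\ge2$. Suppose the label of each $e$ is $p_e(x^*)\in\{0,1\}$ for an unknown $x^*\in\{0,1\}^N$. Then, for $\eps\le1/2$, expected error at most $\eps$ can be reached with $O\bigl(N/\eps^{1-1/r}\bigr)$ queries, where the constant is absolute.
\end{theorem}

Using one indicator variable for each node and state gives $O(kn/\sqrt\eps)$ queries whenever $\Delta_\psi(Y)=0$. So, for each fixed $k\ge3$ and $\eps$ in the range of Theorem~\ref{t:weighted}, the worst-case label complexity of noiseless $k$-clusterings is $\Theta(n/\sqrt\eps)$.

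\section{Conclusions and open problems}
Active link classification on arbitrary graphs does not depend on the product rule for two clusters. For any fixed number of clusters, adaptive queries reduce the additive error from $n^3/Q$ to nearly $n^2/Q$ in polynomial time, and no learner can do substantially better. Our algorithm is not practical as it stands, since $n_0$ grows very quickly with $k$, $1/\gamma$ and $1/\delta$. It remains open whether an efficient learner can match the lower bound $kn^2/Q$ up to logarithmic factors, and whether a constant number of adaptive rounds is enough.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:passive}]
Let $\mathcal K$ be the set of positive semidefinite matrices $\Gamma$, indexed by $V\times[k]$, whose diagonal entries are at most $1$ and for which
\[
z_e(\Gamma)=\sum_{i,j}\psi_e(i,j)\,\Gamma_{(u,i),(v,j)}\in[-1,1]\qquad\text{for all } e=(u,v)\in X~.
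\]
Predicting $+1$ with probability $(1+z_e)/2$ errs with probability $(1-Y_ez_e)/2$. Each $h_\chi$ arises in this way, from the outer product of the indicator vector of $\{(u,\chi(u)):u\in V\}$ with itself. The learner minimizes the empirical loss over $\mathcal K$ to within $1/q$, which is a semidefinite program.

By symmetrization, the expected excess loss per edge is at most
\[
\frac1q+O\Bigl(\frac1q\Bigr)\,\E\sup_{\Gamma\in\mathcal K}\Bigl|\sum_{l=1}^q\sigma_lz_{e_l}(\Gamma)\Bigr|~,
\]
where the $e_l$ are the sampled edges and the $\sigma_l$ are independent uniform signs. By Grothendieck's inequality, we lose only an absolute constant if we replace $\Gamma$ by $xy^\top$ with $x,y\in\spin^{kn}$. We are left with the maximum of at most $4^{kn}$ Rademacher sums, each with $q$ coefficients bounded by $k^2$. Its expectation is $O(k^2\sqrt{qkn})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
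(i) Let $g=8\lceil\sqrt Q\rceil$, so that $8k\le g\le n/2$. On each side choose $g$ disjoint groups of $b=\lfloor n/(2g)\rfloor$ nodes. A \emph{cell} consists of the $b^2$ edges between a left group and a right group. Consider a matching of at most $k-2$ cells. Make each matched pair of groups a cluster, put the other left nodes in one more cluster, and put the other right nodes in a last one. The resulting labeling has $\Delta_k=0$ and is positive exactly on the matched cells. Let $M^*$ be the largest value of $\E M$ over these labelings.

Let $Y$ come from a uniformly random ordered matching $c_1,\dots,c_{k-2}$, and let $Y^j$ come from the same matching without $c_j$. Run the learner on $Y$ and on $Y^j$ with the same random bits. Given $Y^j$ and the bits, $c_j$ is uniform over at least $(g-k)^2\ge g^2/2$ cells, all negative under $Y^j$. Since $Q\le g^2/64$, the run on $Y^j$ queries $c_j$ with probability at most $1/32$. In expectation, it predicts $+1$ on at most $2M^*/g^2$ edges of $c_j$. The two runs coincide unless $c_j$ is queried. Summing the mistakes of the run on $Y$ over the cells $c_j$ gives
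\[
M^*\ge(k-2)\Bigl(\frac{31}{32}b^2-\frac{2M^*}{g^2}\Bigr)~.
\]
As $2k\le g^2$, we get $M^*=\Omega(kb^2)=\Omega(kn^2/Q)$.

(ii) Let $s=n/2$ and $g=\lceil2Q/s\rceil\le s$. Choose $g$ disjoint groups of $b=\lfloor s/g\rfloor$ right nodes. Let $B$ be a uniformly random group, and let $A$ be a uniformly random set of left nodes. The three clusters are $A\cup B$, the other left nodes, and the other right nodes. The positive edges are those between $A$ and $B$.

At most half of the $sg$ pairs of a left node and a group contain a query, and the queries are independent of $A$ and $B$. So in expectation at least $s/2$ left nodes have no query into $B$. Given $B$ and the answers, such a node lies in $A$ with probability $1/2$, and hence causes $b/2$ expected mistakes. The total is at least $sb/4=\Omega(n^3/Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Splitting the nodes doubles their number and cannot increase $\Delta=\Delta_\psi(Y)$. Take $\alpha=\delta/12$. With $n$ now counting the nodes of the split graph, we have $na^{11}\le Q\le n^2$, and it suffices to prove the bound with additive term $n^2a^{11}/Q$. Note that $a^4\le\rho\le n^2$. By Lemma~\ref{l:capture}, the number of queries is at most $\lceil2\ln n\rceil(k^2na^3\rho+q)=O(Q\log n/a)\le Q$.

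Fix an optimal assignment $\chi$, and condition on the predictor $\widehat Y$ at the start of a phase. Let $R_{ij}$ be the set of edges of $E_{ij}$ from a tail in state $i$ to a head in state $j$. This is a rectangle of $(V,E_{ij})$. The sets $R_{ij}$ partition the edges on which $h_\chi\ne\widehat Y$, so $\sum_{i,j}|R_{ij}|\le|S|+\Delta$.

Let $S'$ be the set of mistakes at the end of the phase. By Proposition~\ref{p:passive} and Lemma~\ref{l:capture}, the expected number of mistakes in $X$ exceeds that of $h_\chi$ in $X$ by at most $O(a^{-5}\E|X|)=O(|S|/a)$. A mistake outside $X$ lies in $S$. It is therefore either a mistake of $h_\chi$ or an element of some $(S\cap R_{ij})\setminus X_{ij}$. Lemma~\ref{l:capture} gives
\[
\E|S'|\le\Delta+O(|S|/a)+2\zeta\bigl((k^2+1)|S|+\Delta\bigr)+\frac{2k^2na^6}{\rho}~.
\]
With $\zeta=\gamma/(12(k^2+1))$, this becomes
\[
\E|S'|\le\Bigl(1+\frac\gamma3\Bigr)\Delta+\frac\gamma3|S|+O\Bigl(\frac{n^2a^{10}}{Q}\Bigr)~.
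\]
Initially $|S|\le n^2$. Iterating over the $\lceil2\ln n\rceil$ phases, we obtain
\[
\E M\le\frac{1+\gamma/3}{1-\gamma/3}\,\Delta+1+O\Bigl(\frac{n^2a^{10}}{Q}\Bigr)\le(1+\gamma)\Delta+\frac{n^2a^{11}}{Q}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weighted}]
If $\eps\le n^{-2}$, query every edge. Otherwise, ignore the edges of weight below $\eps/(2n^2)$, whose total weight is at most $\eps/2$. Divide the others into $O(\log n)$ classes, within which weights differ by a factor at most $1+\gamma/3$. Let $Q=\lceil n^{1+\delta/2}/\sqrt\eps\rceil$. Query entirely each class with at most $Q$ edges. To each other class apply Theorem~\ref{t:main}, with budget $Q$ and parameters $\gamma/3$ and $\delta/2$. If such a class has total weight $w$, each of its edges has weight at most $2w/Q$. So the additive terms contribute at most $2n^{2+\delta/2}/Q^2\le\eps/2$ in all. The multiplicative factor is $(1+\gamma/3)^2\le1+\gamma$, and the number of queries is $O(Q\log n)\le n^{1+\delta}/\sqrt\eps$.

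For the converse, let $s=\lfloor(2\eps)^{-1/2}\rfloor\in[5,n/2]$. Take $t=\lfloor n/(2s)\rfloor$ disjoint copies of $K_{s,s}$, and leave the other nodes isolated. Independently in each copy, make one uniformly random edge positive and all others negative. As in Theorem~\ref{t:lower}, $\Delta_3(Y)=0$. Suppose a learner with $Q$ queries has $\E M\le\eps ts^2\le t/2$. Let it go on to query all the edges it predicts to be positive. It then makes $Q'\le Q+t+M$ queries and finds at least $t-M$ positive edges.

As long as fewer than $s^2/2$ edges of a copy have been queried, a query to that copy finds a new positive edge with probability at most $2/s^2$. At most $2Q'/s^2$ copies ever reach $s^2/2$ queries. Hence $t/2\le4\E Q'/s^2\le4Q/s^2+6t/25$. This gives $Q\ge ts^2/16=\Omega(n/\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:poly}]
We build an online rule that may abstain, as in~\cite{SZB10}, and then recurse on the region where it abstains, as in~\cite{ZC14}. The potential is a Hilbert series; see~\cite{MR16} for earlier uses of Hilbert functions in learning theory.

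For $X\subseteq\{0,1\}^N$, let $d_j(X)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $j$, with $d_j=0$ for $j<0$. Fix $\lambda\in(0,1)$, put $z=\lambda^{1/r}$, and define
\[
\Phi(X)=(1-z)\sum_{j\ge0}z^jd_j(X)~.
\]
This is monotone in $X$. For $X\ne\emptyset$ we have $1\le d_j(X)\le\sum_{i\le j}\binom Ni$, and hence $1\le\Phi(X)\le(1+z)^N\le e^{Nz}$.

Let $X$ be the set of points $x$ that satisfy $p_e(x)\in\{0,1\}$ for all $e$ and agree with the labels seen so far. A new element $e$ splits $X$ into the sets $X^b=\{x\in X:p_e(x)=b\}$, for $b\in\{0,1\}$. Consider the restriction from $X$ to $X^b$ of the functions of degree at most $j$. Its kernel contains $(p_e-b)h$ for every $h$ of degree at most $j-r$, and this product equals $\pm h$ on $X^{1-b}$. Thus $d_j(X)\ge d_j(X^b)+d_{j-r}(X^{1-b})$, and so
\[
\Phi(X)\ge\Phi(X^b)+\lambda\,\Phi(X^{1-b})\qquad\text{for } b\in\{0,1\}~.
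\]
The rule predicts a label $b$ with $\Phi(X^{1-b})\le\Phi(X)/2$, and abstains if there is none. A mistake multiplies $\Phi$ by at most $1/2$, and an abstention multiplies it by at most $1-\lambda/2$. So on any sequence there are at most $2Nz$ mistakes and at most $2Nz/\lambda$ abstentions.

Run the rule on $\lceil8Nz/\lambda\rceil$ independent labeled draws from a distribution, and keep the predictor held just before a uniformly random draw. In expectation, this predictor abstains on mass at most $1/4$ and errs on mass at most $\lambda/4$.

In stage $j=0,1,\dots$, as long as $2^j\eps<1$, do this with $\lambda=2^j\eps$ and with $\mu$ conditioned on the region where all earlier predictors abstain. Stop if this region has mass zero. Its expected mass is at most $4^{-j}$. The expected error of all stages is thus at most $\sum_j4^{-j}2^j\eps/4\le\eps/2$. The region left at the end has expected mass at most $\eps^2\le\eps/2$. The number of queries is $\sum_j\lceil8N(2^j\eps)^{1/r-1}\rceil=O(N\eps^{1/r-1})$.
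\end{proof}

\section{Proofs of the lemmas from Section~\ref{s:active}}

\subsection{Proof of Lemma~\ref{l:pieces}}
We extract one piece at a time from the $m'$ edges not yet used. The extraction maintains a subgraph $H_0$ with $s_0$ nodes and $m_0$ edges, which initially contains all the unused edges. Let $e(Z)$ count the edges of $H_0$ inside a node set $Z$. The construction below uses the inequality
\begin{equation}\label{e:sparse}
e(Z)\le(|Z|/s_0)^{1+\alpha}\,m_0
\end{equation}
only for polynomially many explicitly computable sets $Z$. We check it for each of them. If it fails for some $Z$, we replace $H_0$ by the subgraph induced by $Z$ and start again. A restart lowers $s_0$ and raises $m_0/s_0^{1+\alpha}$. So after at most $n$ restarts all checks pass, and $m_0/s_0^{1+\alpha}\ge m'/n^{1+\alpha}$.

\paragraph{Degrees.}
Let $\xi=8^{-1/\alpha}$, and let $Z_0$ be the set of nodes of degree above $2m_0/(\xi s_0)$. Then $|Z_0|<\xi s_0$. If $Z_0\ne\emptyset$, split the other nodes into at most $s_0/|Z_0|$ groups of size at most $|Z_0|$. Apply~\eqref{e:sparse} to the union of $Z_0$ with each group. The number of edges touching $Z_0$ is then at most
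\[
\frac{s_0}{|Z_0|}\Bigl(\frac{2|Z_0|}{s_0}\Bigr)^{1+\alpha}m_0\le4\xi^\alpha m_0=\frac{m_0}2~.
\]
Delete $Z_0$, and then repeatedly delete nodes of degree below $m_0/(4s_0)$. The remaining graph $H$ has at least $m_0/4$ edges, and its degrees lie between $m_0/(4s_0)$ and $2m_0/(\xi s_0)$. This proves (i). It also gives $\pi(A)\ge|A|/(8s_0)$ for all $A\subseteq V_H$.

\paragraph{Spectrum.}
Norms are taken with respect to $\pi$. Let $p=(2+\alpha)/(1+\alpha)$ and $\vartheta=2/(2+\alpha)<1$. Choose $L=O(\log\log n)$ with $\vartheta^L\le1/\ln n$. Fix a node $u$, and let $f_j=K^j(\one_u/\pi(u))$ for $0\le j\le L$. Each $f_j$ has mean $1$ and takes values in $[0,n^2]$. Its \emph{level sets} are $A_0=V_H$ and $A_i=\{f_j>2^{i-1}\}$ for $1\le i\le\lceil2\log_2n\rceil$. They satisfy
\begin{equation}\label{e:levels}
f_j\le\sum_i2^i\one_{A_i}\qquad\text{and}\qquad2^i\pi(A_i)^{1/p}\le2\|f_j\|_p~.
\end{equation}
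Let $A$ be a level set of $f_j$ and $B$ a level set of $f_{j+1}$. Applying~\eqref{e:sparse} to $A\cup B$ gives
\[
U(A\times B)\le4\bigl(16\max\{\pi(A),\pi(B)\}\bigr)^{1+\alpha}~.
\]
Also $U(A\times B)\le\min\{\pi(A),\pi(B)\}$. The geometric mean of these two bounds, with weights $1-1/p$ and $1/p$, is $O\bigl((\pi(A)\pi(B))^{1/p}\bigr)$. Summing over pairs of level sets and using~\eqref{e:levels},
\[
\|f_{j+1}\|_2^2=\E_{(v,v')\sim U}\,f_j(v)f_{j+1}(v')\le O(\log^2n)\,\|f_j\|_p\,\|f_{j+1}\|_p~.
\]
We have $\|f_{j+1}\|_p\le\|f_{j+1}\|_2$, and H\"older's inequality gives $\|f_j\|_p\le\|f_j\|_1^{1-\vartheta}\|f_j\|_2^\vartheta=\|f_j\|_2^\vartheta$. Therefore $\|f_{j+1}\|_2\le O(\log^2n)\|f_j\|_2^\vartheta$. Since $\|f_0\|_2\le n$, it follows that $\|f_L\|_2\le(\log n)^{O(1)}n^{\vartheta^L}=(\log n)^{O(1)}$. As $\|f_L\|_2^2=\sum_j\lambda_j^{2L}\varphi_j(u)^2$, this proves (ii).

\paragraph{Total size.}
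We have $|V_H|\le s_0^{1+\alpha}\le n^{1+\alpha}m_0/m'\le4na|E_H|/m'$. Each extraction lowers $m'$ by $|E_H|$, so the ratios $|E_H|/m'$ add up to $O(\log n)$.\qed

\subsection{Proof of Lemma~\ref{l:bias}}
We use the following theorem of Alon and Naor~\cite{AN06}. Given a real matrix $\Gamma$, one can find in deterministic polynomial time sign vectors $x,y$ for which $x^\top\Gamma y$ is at least an absolute positive constant times its maximum over all sign vectors.

\paragraph{Notation.}
Let $s=|V_H|$ and $\kappa=\max K\ge1$. By Lemma~\ref{l:pieces}(i), we have $K\ge\kappa/C^2$ on edges, $\kappa=O(s^2/|E_H|)$, and every degree is $O(s/\kappa)$. Let $P$ be the uniform distribution on the ordered pairs $(u,v)$ with $uv\in S$, and let $\nu$ be its marginal. By orienting the given elements of $S$ at random, we obtain samples from $P$ and from $\nu$. The \emph{gap} of a function $h(u,v)$ is $|\E_Ph-\E_Uh|$. For a function of one node, this is $|\E_\nu h-\E_\pi h|$.

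For $\theta\in(0,1)$, define
\[
K_\theta(u,v)=\sum_{|\lambda_j|>\theta}\lambda_j\varphi_j(u)\varphi_j(v)~,\qquad D_\theta=K-K_\theta~,\qquad\Lambda(\theta)=\theta^{-2L}(\log n)^C~.
\]
By Lemma~\ref{l:pieces}(ii), $\sum_{|\lambda_j|>\theta}\varphi_j(u)^2\le\Lambda(\theta)$ for all $u$. So at most $\Lambda(\theta)$ eigenfunctions appear in $K_\theta$, each is bounded by $\Lambda(\theta)^{1/2}$, and $|K_\theta|\le\Lambda(\theta)$. The operator $D_\theta$ has norm at most $\theta$ on $L^2(\pi)$. For every $u$,
\begin{equation}\label{e:row}
\E_{v\sim\pi}D_\theta(u,v)^2\le\E_{v\sim\pi}K(u,v)^2\le\kappa~.
\end{equation}

\paragraph{Parameters.}
Let $\tau=\zeta/(40\lceil8/\alpha\rceil)$. Take a continuous function $[0,2]^2\to[0,1]$ that equals $1$ on $[0,\tau]\times[0,\tau^2]$ and vanishes outside $[0,2\tau]\times[0,2\tau^2]$. By the Weierstrass theorem, it is uniformly within $\tau$ of a polynomial $\Psi$. Let $r\ge2$ bound the degree of $\Psi$. Both $\Psi$ and $r$ depend only on $\tau$. Put
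\[
\theta_1=\frac1{\log n}~,\qquad\theta_{l+1}=\frac{\theta_l}{\Lambda(\theta_l)}~,\qquad\Lambda=\Lambda(\theta_r)~,\qquad\eta=\Lambda^{-2r}~,\qquad\beta=\frac{\Lambda^{-3r}}4~.
\]
Since $L=O(\log\log n)$, we have $\Lambda=\exp\bigl((\log\log n)^{O(1)}\bigr)=n^{o(1)}$. From now on, $\theta$ ranges over $\theta_1,\dots,\theta_r$. Note that $a^{-1/4}\le\eta\le\theta/\Lambda$.

\paragraph{The tests.}
Let $t=\lceil\kappa a^2\rceil$. Draw a first sample $u_1,\dots,u_t$ and a second sample of $\lceil ta\rceil$ nodes from $\nu$. For a kernel $N$ and $x\in[-1,1]^t$, write
\[
N[x](v)=\frac1t\sum_{i=1}^tx_iN(u_i,v)~.
\]
\bias\ computes the following list of test functions.
\begin{enumerate}
\item[(a)] Query $\lceil a^3\rceil$ independent uniform edges at each node. Let $W_1$ be the set of nodes at which the observed fraction of edges in $S$ is at least $a^{-2}$. Query all edges at $u_1,\dots,u_t$, and put
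\[
J(v)=\frac1t\sum_{i:\,u_i\notin W_1,\ u_iv\in S}K(u_i,v)~,\qquad W_2=\{J>1/a\}~.
\]
The tests are $\one_{W_1}$ and $\one_{W_2}$.
\item[(b)] Let $F=K[(1,\dots,1)]$, $w_0=\mathrm{sign}(F-1)$, and $W_3=\{F>2\}$. The tests are $Kw_0$ and $\one_{W_3}$.
\item[(c)] For each $\theta$, the test is $|D_\theta w|$, where $w\in\spin^{V_H}$ maximizes the mean of this function on the first sample to within a constant factor.
\item[(d)] For each $\theta$, the test is $G_{\theta,x}=\one_{V_H\setminus W_3}\,|D_\theta[x]|$, where $x\in\spin^t$ maximizes the mean of this function on the second sample to within a constant factor.
\item[(e)] The last tests are all products of at most $r$ factors of the form $\varphi_j(u)$ or $\varphi_j(v)$, with $|\lambda_j|>\theta_r$.
\end{enumerate}
The vectors in (c) and (d) are found by the Alon--Naor algorithm, and these two kinds of test are bounded by $2+\Lambda$. In all there are $n^{o(1)}$ tests, each bounded by $\Lambda^r$ in absolute value. Only (a) makes queries, and their number is $O(a^3s+ts/\kappa)=O(a^3s)$.

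\medskip\noindent\textbf{Claim.} \emph{Under~\eqref{e:hyp}, with probability $1-o(1)$ some test has gap at least $\eta$.}

\paragraph{The claim implies the lemma.}
Divide each test by $\Lambda^r$, and add its negative to the list. For each resulting $h$, compute $\E_Uh$ exactly and estimate $\E_Ph$ from $\lceil a\rceil$ fresh samples. By Hoeffding's inequality, with probability at least $1-n^{-10}$ all estimates are within $\beta/2$. Choose the $h$ with the largest estimate of $\E_Ph-\E_Uh$. If that estimate is below $2\beta$, return $b=0$. Otherwise, return
\[
b_{uv}=\frac12\Bigl(\frac{h(u,v)+h(v,u)}2-\E_Uh\Bigr)~.
\]
Then $\sum_eb_e=0$ and $\bar b=(\E_Ph-\E_Uh)/2$. If the estimates are accurate, then $\bar b\ge0$. If also some test had gap at least $\eta$, which is $4\beta$ after scaling, then $\bar b\ge3\beta/2$. Since always $\bar b\ge-1$, both bounds on $\E\bar b$ follow. The number of elements of $S$ used is $z_H=t+\lceil ta\rceil+\lceil a\rceil=O(\kappa a^3)$.

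It remains to prove the claim. We distinguish two cases, according to whether there are node sets $A',B'$ with
\begin{equation}\label{e:star}
P(A'\times B')\ge10\tau\qquad\text{and}\qquad\sum_{u\in A',\,v\in B'}\nu(u)\nu(v)K(u,v)\le\frac2\zeta\,a^{-1/4}~.
\end{equation}
This condition depends on $H$ and $S$ only, and not on the samples.

\paragraph{Case 1: no sets satisfy~\eqref{e:star}.}
Let $\sigma(u)$ be the fraction of the edges at $u$ that lie in $S$. By Chernoff bounds, with probability $1-o(1)$,
\[
\{\sigma\ge2a^{-2}\}\subseteq W_1\subseteq\{\sigma\ge a^{-2}/2\}~.
\]
Condition on such a $W_1$. Since $\E_\pi\sigma=|S|/|E_H|\le a^{-3}$, we have $\pi(W_1)\le2/a$. Since $\E_\pi J=\frac1t\sum_{i:\,u_i\notin W_1}\sigma(u_i)\le2a^{-2}$, we also have $\pi(W_2)\le2/a$.

The value $J(v)$ is an average of $t$ independent variables in $[0,\kappa]$, with mean
\[
\bar J(v)=\sum_{u\notin W_1:\,uv\in S}\nu(u)K(u,v)~.
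\]
If $\bar J(v)>2/a$, then $v\notin W_2$ has probability at most $e^{-a/4}$. So with probability $1-o(1)$ we have $\bar J\le2/a$ outside $W_2$, and hence $\sum_{v\notin W_2}\nu(v)\bar J(v)\le2/a$. Each ordered pair of $S$ has $P$-mass $1/(2|S|)$ and satisfies $K\ge\kappa/C^2$. Therefore
\begin{equation}\label{e:product}
\E_P\Bigl[\kappa|S|\,\nu(u)\nu(v)\,\one\{u\notin W_1,\ v\notin W_2\}\Bigr]\le\frac{C^2}a~.
\end{equation}

Suppose that both $\nu(W_1)$ and $\nu(W_2)$ are at most $\zeta/10$. Let $A,B$ define the rectangle $R$ in~\eqref{e:hyp}. Then $P(A\times B)\ge\zeta/2$, and $A\times B$ contains at most $2|R|\le2|S|/\zeta$ ordered edges. By~\eqref{e:product} and Markov's inequality, the pairs of $A\times B$ with $\kappa|S|\nu(u)\nu(v)\le a^{-1/2}$ have $P$-mass at least $\zeta/2-\zeta/5-o(1)\ge\zeta/4$.

The nonzero values of $\nu$ lie in $[n^{-2},1]$, which is covered by $\lceil8/\alpha\rceil$ intervals of the form $[ya^{-1/4},y]$. For one such $y$, the pairs just described that have $\nu(u)$ in this interval carry mass at least $10\tau$. All of them satisfy $\nu(v)\le y'=a^{-1/4}/(\kappa|S|y)$. Put
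\[
A'=\{u\in A:\nu(u)\le y\}~,\qquad B'=\{v\in B:\nu(v)\le y'\}~.
\]
Then $P(A'\times B')\ge10\tau$, and the sum in~\eqref{e:star} is at most $(2|S|/\zeta)\,yy'\kappa=(2/\zeta)a^{-1/4}$. This contradicts the assumption of Case~1. So one of $W_1,W_2$ has $\nu$-mass above $\zeta/10$, and its indicator has gap at least $\zeta/10-2/a\ge\eta$.

\paragraph{Case 2: some fixed $A',B'$ satisfy~\eqref{e:star}.}
For the analysis only, define
\[
x^*_i=\one\{u_i\in A'\}~,\qquad f=K[x^*]~,\qquad Z=\{f\le2\tau^2\}~,\qquad g=K\one_Z~,
\]
and let $\tilde f=\min\{f,2\}$. Note that $0\le f\le F$ and $0\le g\le1$. The expectations of $f(v)$ and $F(v)$ over the sample are $\bar f(v)=\sum_{u\in A'}\nu(u)K(u,v)$ and $\bar F(v)=\sum_u\nu(u)K(u,v)$.

\medskip\noindent\emph{Step 1: concentration.}
With probability $1-o(1)$, the following all hold.
\begin{enumerate}
\item[(E1)] $\E_\pi|f-\bar f|\le a^{-1/2}$ and $\E_\pi|F-\bar F|\le a^{-1/2}$.
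\item[(E2)] $\E_\nu[\one_{B'}f]\le a^{-1/8}$.
\item[(E3)] For all $\theta$ and $w\in[-1,1]^{V_H}$, the mean of $|D_\theta w|$ on the first sample is within $a^{-1/2}$ of $\E_\nu|D_\theta w|$.
\item[(E4)] For all $\theta$ and $x\in\spin^t$, the mean of $G_{\theta,x}$ on the second sample is within $a^{-1/4}$ of $\E_\nu G_{\theta,x}$.
\end{enumerate}
The first three follow from Markov's inequality. For (E1), a variance computation and~\eqref{e:row} bound both expectations by $\sqrt{\kappa/t}\le1/a$. For (E2), the expectation is the sum in~\eqref{e:star}. For (E3), let $x$ be a uniform random sign vector. By symmetrization and the contraction principle~\cite[Theorem~4.12]{LT91}, the expected largest deviation for a given $\theta$ is at most
\[
4\,\E\sup_w\Bigl|\frac1t\sum_ix_i(D_\theta w)(u_i)\Bigr|=4\,\E\,\E_\pi\bigl|D_\theta[x]\bigr|\le4\sqrt{\kappa/t}\le\frac4a~,
\]
where we used~\eqref{e:row} again. For (E4), condition on the first sample. By Hoeffding's inequality and a union bound, the failure probability is at most $r2^{t+1}\exp\bigl(-2ta^{1/2}/(2+\Lambda)^2\bigr)=o(1)$.

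We now assume (E1)--(E4), and that every test in (b), (c) and (d) has gap below $\eta$. We show that a test in (e) has gap at least $\eta$.

\medskip\noindent\emph{Step 2: $\tilde f$ and $g$ have low-dimensional approximations.}
We have $\E_\nu Kw_0-\E_\pi Kw_0=\E_\pi[w_0(\bar F-1)]$. So (b) and (E1) give $\E_\pi|F-1|\le2\eta$. Hence $\pi(W_3)\le2\eta$ and, by (b) again, $\nu(W_3)\le3\eta$.

Every $w\in[-1,1]^{V_H}$ satisfies $\E_\pi|D_\theta w|\le\theta$. Thus the test in (c) has $\nu$-mean at most $\theta+\eta$ and, by (E3), sample mean $O(\theta)$. This test is an approximate maximizer, so
\[
\max_{x\in[-1,1]^t}\ \max_{w\in[-1,1]^{V_H}}\ \frac1t\sum_ix_i(D_\theta w)(u_i)=O(\theta)~.
\]
Maximizing over $w$ for fixed $x$ gives the first bound below. Maximizing over $x$ for fixed $w$ and using (E3) gives the second:
\begin{equation}\label{e:cut}
\E_\pi\bigl|D_\theta[x]\bigr|=O(\theta)\ \text{ for all } x~,\qquad\E_\nu|D_\theta w|=O(\theta)\ \text{ for all } w~.
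\end{equation}
By the first bound, the test in (d) has $\pi$-mean $O(\theta)$, and so it has $\nu$-mean $O(\theta)$. It is also an approximate maximizer. Using (E4) twice, we get $\E_\nu G_{\theta,x}=O(\theta)$ for all sign vectors $x$, and by convexity for $x=x^*$ as well.

Put $f_\theta=K_\theta[x^*]$ and $g_\theta=K_\theta\one_Z$. Both are bounded by $\Lambda(\theta)$ in absolute value. Outside $W_3$ we have $\tilde f=f$, so that $|\tilde f-f_\theta|=G_{\theta,x^*}$. The set $W_3$ contributes at most $3\eta(2+\Lambda)=O(\theta)$ to the mean of $|\tilde f-f_\theta|$ under either $\pi$ or $\nu$. Also $g-g_\theta=D_\theta\one_Z$. Together with~\eqref{e:cut}, this yields
\begin{equation}\label{e:approx}
\E_\omega|\tilde f-f_\theta|=O(\theta)\quad\text{and}\quad\E_\omega|g-g_\theta|=O(\theta)\qquad\text{for }\omega\in\{\pi,\nu\}~.
\end{equation}

\medskip\noindent\emph{Step 3: a polynomial in $g(u)$ and $\tilde f(v)$ has constant gap.}
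By (E1) and the definition of $Z$,
\[
\E_\nu[\one_{A'}g]=\E_\pi[\one_Z\bar f]\le\E_\pi[\one_Zf]+o(1)\le2\tau^2+o(1)~.
\]
Hence $\nu\{u\in A':g(u)>\tau\}\le2\tau+o(1)$. By (E2), $\nu\{v\in B':f(v)>\tau^2\}=o(1)$. Since $P(A'\times B')\ge10\tau$, we obtain
\[
P\bigl\{g(u)\le\tau,\ f(v)\le\tau^2\bigr\}\ge8\tau-o(1)~.
\]
On the other hand, $g(u)$ is the conditional probability under $U$ that $v\in Z$, given $u$. Therefore
\[
U\bigl\{g(u)\le2\tau,\ f(v)\le2\tau^2\bigr\}=\E_\pi\bigl[g\,\one\{g\le2\tau\}\bigr]\le2\tau~.
\]
By the choice of $\Psi$, the function $\Psi(g(u),\tilde f(v))$ has gap at least $8\tau-2\tau-2\tau-o(1)\ge3\tau$. As $\Psi$ is a fixed polynomial, one of its monomials has gap $\Omega(1)$. Write this monomial as $h_1\cdots h_d$, where $d\le r$ and each $h_l$ is either $g(u)$ or $\tilde f(v)$.

\medskip\noindent\emph{Step 4: passing to eigenfunctions.}
Let $\hat h_l$ be the approximation of $h_l$ in~\eqref{e:approx} with $\theta=\theta_l$. Each factor is thus approximated more finely than the one before, which compensates for the size of the earlier approximations. We have
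\[
h_1\cdots h_d-\hat h_1\cdots\hat h_d=\sum_{l=1}^d\hat h_1\cdots\hat h_{l-1}\,(h_l-\hat h_l)\,h_{l+1}\cdots h_d~.
\]
Both marginals of $P$ equal $\nu$, and both marginals of $U$ equal $\pi$. So under either distribution, the $l$-th term has expected absolute value at most
\[
\Lambda(\theta_1)\cdots\Lambda(\theta_{l-1})\cdot O(\theta_l)\cdot2^r=O(1/\log n)~.
\]
Hence $\hat h_1\cdots\hat h_d$ still has gap $\Omega(1)$. Each $\hat h_l$ is a linear combination of at most $\Lambda$ eigenfunctions with $|\lambda_j|>\theta_r$, with coefficients at most $\Lambda^{1/2}$ in absolute value. Expanding the product, we find a test in (e) with gap $\Omega(\Lambda^{-3r/2})\ge\eta$. This proves the claim and the lemma.\qed

\subsection{Proof of Lemma~\ref{l:capture}}
We have $T=n^{o(1)}$, and each round has at most $T$ groups. By Lemma~\ref{l:pieces}, the pieces of one round satisfy $\sum_H|V_H|\le na^2$. The total number of queries is at most $Tna^2(\rho+O(a^3))\le na^3\rho$, and the running time is polynomial.

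Condition on the history before a round. For a piece $H$, write $S_H=S\cap E_H$ and $p_H=|S_H|/|E_H|$. Since $\rho\ge a^4$, Chernoff bounds show that each of the following statements fails with probability $e^{-\Omega(a)}$.
\begin{itemize}
\item If $p_H\le a^{-3}/4$, then $H$ is not added to $X$.
\item If $p_H>a^{-3}$, then $H$ is added to $X$.
\item If $|S_H|\ge a^4|V_H|/\rho$, then there are at least $z_H$ hits. Indeed, their expected number is at least $a^4|V_H|^2/|E_H|\ge\max\{2z_H,a^4\}$.
\end{itemize}
The first statement gives $\E|X|\le4Ta^3|S|+o(1)\le a^4|S|$ when $S\ne\emptyset$. When $S=\emptyset$, the set $X$ is empty.

Fix a rectangle $R$. Its intersection $R_H$ with $E_H$ is a rectangle of $H$. Call $H$ \emph{good} if
\[
p_H\le a^{-3}~,\qquad|S_H|\ge a^4|V_H|/\rho~,\qquad|S_H\cap R_H|\ge\zeta\bigl(|S_H|+|R_H|\bigr)~.
\]
Let $N_i$ be the number of edges of $S$ in the good pieces of round $i$. We count the edges of $(S\cap R)\setminus X$ according to their piece in that round. Pieces that violate the first condition contribute at most $n^2e^{-\Omega(a)}\le na^6/\rho$ in expectation. Those that violate the second contribute at most $na^6/\rho$. Those that violate the third contribute at most $\zeta(|S|+|R|)$. So for every $i$,
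\begin{equation}\label{e:round}
\E\bigl|(S\cap R)\setminus X\bigr|\le\E N_i+\zeta\bigl(|S|+|R|\bigr)+\frac{2na^6}\rho~.
\end{equation}

It remains to find a round with $\E N_i\le\zeta|S|$. We may assume $S\ne\emptyset$. Let $\bar\ell$ be the average over $S$ of the final counters. Given their number, the hits in a piece are independent and uniform in $S_H$. Moreover, \bias\ is called on each good piece with probability at least $1/2$. Lemma~\ref{l:bias} therefore gives
\begin{equation}\label{e:drift}
\E\bar\ell\ge\frac{\beta}{2|S|}\sum_{i=1}^T\E N_i-Tn^{-10}~.
\end{equation}

For an upper bound, fix $y>0$. A random sign $\xi$ with mean $b_e$ satisfies $\E e^{y\xi}=\cosh y+b_e\sinh y$. Within a piece, the counters are equal and the $b_e$ sum to zero. So each round multiplies $\E\sum_ee^{y\ell_e}$ by exactly $\cosh y\le e^{y^2/2}$. By Jensen's inequality,
\[
y\,\E\bar\ell\le\ln\E\Bigl[\frac1{|S|}\sum_{e\in S}e^{y\ell_e}\Bigr]\le2\ln n+\frac{Ty^2}2~.
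\]
Taking $y=2\sqrt{\ln n/T}$ gives $\E\bar\ell\le2\sqrt{T\ln n}$. Comparing with~\eqref{e:drift} and recalling the value of $T$,
\[
\min_i\E N_i\le\frac{2|S|}\beta\Bigl(2\sqrt{\frac{\ln n}T}+n^{-10}\Bigr)\le\zeta|S|~.
\]
Substituting into~\eqref{e:round} completes the proof.\qed

\end{document}
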